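# Interactive proofs for quantum learning and testing with limited quantum communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro, Eisert, Hinsche, Ioannou, Nietner and Sweke proved that classical interaction with an untrusted prover cannot help a single-copy verifier solve a many-vs-one distinguishing task. Their argument stops applying once the prover can collect even one qubit from each copy. We extend their no-go result to adaptive, two-way quantum communication, for unknown states of dimension $d=2^n$.

1. If a verifier solves *any* many-vs-one task with $m$ copies while exchanging $q$ qubits per copy, then $O(2^q m^3 n)$ single-copy measurements solve it without a prover. The exponent of $2^q$ is optimal.
2. With $q$ qubits per copy, the verifier's copy complexity is $\Theta(\sqrt{d/2^q})$ for purity testing and $\Theta(d^{3/2}2^{-q/2}\varepsilon^{-2})$ for state certification and tomography.
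3. For certification, a total of $O(n\sqrt d/\varepsilon^2)$ qubits yields at most a constant-factor advantage. This threshold is optimal at high precision, where we determine the whole tradeoff for mixedness testing.

## 1 Introduction

Many properties of a quantum state are far cheaper to test with joint measurements on several copies than with measurements on one copy at a time. A party with a small quantum device may therefore want to borrow the memory of a larger, untrusted one.

Caro et al. [CEH+24] studied two extremes of this arrangement. With classical communication, the verifier of a many-vs-one task needs as many copies as it would need alone (their Theorem 1 and Corollary 1). With unrestricted quantum communication, it can forward its copies and match any multi-copy algorithm.

The first result is proved by having the verifier simulate the prover. This is impossible when the prover stores qubits from many unknown copies, however few it receives from each. We therefore ask:

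> *How much quantum communication does it take before delegation helps?*

### 1.1 Framework

The verifier $V$ and the prover $P$ can request copies of an unknown $n$-qubit state $\rho$, promised to lie in a set $\mathcal X$. We write $d=2^n$. In a *many-vs-one task* $(\sigma,\mathcal X_R)$, the promise is $\mathcal X=\{\sigma\}\cup\mathcal X_R$, and the valid answer is "accept" on $\sigma$ and "reject" on $\mathcal X_R$.

**Definition 1 (Interactive proof [CEH+24]).** The pair $(V,P)$ is an interactive proof for a task if the following hold for every $\rho\in\mathcal X$.

- **Completeness:** With $P$, the verifier outputs a valid answer with probability at least $2/3$.
- **Soundness:** With any prover, it outputs an invalid answer with probability at most $1/3$. Aborting does not count as an answer.

**Definition 2 (Bandwidth and volume).** A *single-copy verifier* holds no qubits when it requests a copy. The request opens a *session*, which lasts until the verifier again holds no qubits. The verifier has *bandwidth* $q$ if, in every execution, at most $q$ qubits are exchanged in each session. It has *volume* $Q$ if at most $Q$ qubits are exchanged in all sessions together.

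Qubits count in both directions, because qubits received from the prover can be used for teleportation. Classical communication, rounds, local computation and the prover's memory are unrestricted. So is quantum communication *between* sessions. This last convention strengthens our lower bounds, and our upper bounds make use of it. Protocols have finite-dimensional registers, finitely many rounds and finitely many measurement outcomes.

### 1.2 Motivating examples

**Example 1 (Purity testing).** Distinguish $I/d$ from all pure states. This takes $O(1)$ copies with joint measurements and $\Theta(\sqrt d)$ with single-copy measurements [CCHL22].

**Example 2 (Pauli spike detection).** Distinguish $I/d$ from the states $(I\pm\gamma W)/d$, where $W\ne I$ is a Pauli operator and $\gamma$ is a small constant. Here $O(n)$ copies suffice with joint measurements [HKP21], while single-copy measurements need $\Omega(d)$ [CCHL22].

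**Example 3 (Certification and tomography).** Certification distinguishes a given $\sigma$ from all $\rho$ with $\|\rho-\sigma\|_1\ge\varepsilon$. The case $\sigma=I/d$ is *mixedness testing*. The worst-case complexity is $\Theta(d/\varepsilon^2)$ with joint measurements [OW15, BOW19] and $\Theta(d^{3/2}/\varepsilon^2)$ without them [CHLL22]. Tomography asks for a state within $\varepsilon$ of $\rho$ in trace norm.

### 1.3 Overview of main results

#### 1.3.1 Limitations of interactive proofs with quantum communication

Our first result makes no assumption on the states in the task or on the honest prover.

**Theorem 1 (Limitations at bounded bandwidth).** *Suppose that $(\sigma,\mathcal X_R)$ has an interactive proof whose single-copy verifier has bandwidth $q$ and uses $m$ copies. Then the task can be solved without a prover by single-copy measurements on*
$$O\big(2^q m^2\min\{mn,\ \log(2|\mathcal X_R|)\}\big)$$
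*copies. For no constant $c<1$ can this bound be replaced by $2^{cq}\,\mathrm{poly}(m,n)$.*

Thus bandwidth $O(\log n)$ never gives a superpolynomial advantage, and reducing $2^{\Omega(n)}$ copies to $\mathrm{poly}(n)$ requires bandwidth $\Omega(n)$. For Pauli spike detection, the theorem gives $m=\Omega(\sqrt{2^{n-q}/n})$.

Beyond many-vs-one tasks, a prover can help even classically. In that setting we can still remove the quantum communication.

**Corollary 1 (Removing quantum communication).** *Let $F$ map $\mathcal X$ to a metric space. Suppose that estimating $F(\rho)$ to within $\varepsilon\geq0$ has an interactive proof with bandwidth $q$ and $m$ copies. Then estimating it to within $2\varepsilon$ has a proof with one classical message, whose single-copy verifier uses $O(2^qm^3n)$ copies.*

Taking $\varepsilon=0$ covers all decision problems about states. For certification we can avoid the polynomial loss altogether.

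**Theorem 2 (Limitations at bounded volume).** *Let $0<\varepsilon\le1/2$. In any interactive proof for mixedness testing, a single-copy verifier of volume $Q$ uses*
$$m\ \ge\ \min\left\{\frac{d^{3/2}}{12\varepsilon^2},\ \frac{n d^2}{144\,Q\varepsilon^4}\right\}$$
*copies. The same bound holds for tomography to accuracy $\varepsilon/3$.*

The bound $\Omega(d^{3/2}/\varepsilon^2)$, shown in [CEH+24] for classical communication, therefore survives $n\sqrt d/\varepsilon^2$ qubits of communication. This number is exponential in $n$.

#### 1.3.2 Power of interactive proofs with quantum communication

In the next two statements, $n\ge3$ and $\varepsilon$ is at most a sufficiently small absolute constant.

**Theorem 3 (Optimal bandwidth tradeoffs).** *For every integer $0\le q\le n$, the optimal copy complexity of a single-copy verifier of bandwidth $q$ is*

1. *$\Theta(\sqrt{d/2^q})$ for purity testing;*
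2. *$\Theta(d^{3/2}2^{-q/2}\varepsilon^{-2})$ for mixedness testing, worst-case certification and tomography.*

**Theorem 4 (Optimal volume tradeoff at high precision).** *If $\varepsilon\le d^{-3/4}$, the optimal copy complexity of a single-copy verifier of volume $Q$ for mixedness testing is*
$$\Theta\left(\min\left\{\frac{d^{3/2}}{\varepsilon^2},\ \frac d{\varepsilon^2}+\frac{nd^2}{Q\varepsilon^4}\right\}\right).$$

| Task | Classical communication [CEH+24] | Bandwidth $q$ (this work) |
|---|---|---|
| Any many-vs-one task | $\ge m_0$ | $\Omega\big((m_0/(2^qn))^{1/3}\big)$ |
| Pauli spike detection | $\Omega(d)$ | $\Omega\big(\sqrt{d/(2^qn)}\big)$ |
| Purity testing | $\Omega(\sqrt d)$ | $\Theta\big(\sqrt{d/2^q}\big)$ |
| Certification, tomography | $\Omega(d^{3/2}\varepsilon^{-2})$ | $\Theta(d^{3/2}2^{-q/2}\varepsilon^{-2})$ |

**Table 1: Copies used by the verifier.** Here $m_0$ is the single-copy complexity without a prover.

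### 1.4 Related work

We follow [CEH+24], which builds on [MS23], in running the honest prover on the accept instance. Our contribution concerns what to do when that prover cannot be simulated. At $q=0$ their bound is sharper than Theorem 1, and it also covers oracles other than copy oracles.

The closest later work is by Chen, Doosti, Sweke and Wadhwa [CDSW26]. They determine the complexity of certification when each copy is compressed to $n_c$ bits and $n_q$ qubits, with $n_c+n_q\le n$, and the messages are sent simultaneously to a trusted referee. We use their algorithm. Their lower bound relies on the messages forming a product state once the input and the public coins are fixed. Ours allows feedback, two-way quantum messages and unlimited classical communication. At $q=0$ and $q=n$ it recovers the lower bounds of [CHLL22] and [OW15].

Lower bounds for a small persistent quantum memory [AS26, TS26] restrict how much is stored, whereas our prover may store everything it receives. Certification with non-adaptive measurements on a bounded number of copies is studied in [WC26]. Two-party inner product estimation with few qubits in total is studied in [AS24, GHYZ24].

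Our proofs draw on several known ideas. Lemma 1 is the usual decomposition of a quantum communication protocol [Kre95]. The estimator behind Theorem 1 is an operator-valued version of classical shadows [HKP20]. The purity lower bound combines our Lemma 2 with the partial transposition argument of Akresh and Beckey [AB26].

Bounding the progress of an adaptive tester by the information it has already collected comes from classical distributed testing [ACL+22]. See [ADLY26] for a related approach to single-copy mixedness testing. We control that information by extending the Gill–Massar inequality [GM00] to protocols with quantum outputs.

### 1.5 Directions for future work

**The dependence on $m$.** We do not know whether Theorem 1 holds with a linear dependence on $m$, or whether it has an analogue for channel oracles.

**Volume at constant precision.** For constant $\varepsilon$, the volume at which delegation begins to help with certification lies between $n\sqrt d$ and $nd$, up to constants. Its exact order is open.

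### 1.6 Structure of this work

Section 2 describes the structure of a protocol and collects standard tools. Section 3 proves the lower bounds, and Section 4 gives the matching protocols.

## 2 Setting and preliminaries

We write $D=2^q$. An *effect* is an operator $0\le T\le I$, and $\|\cdot\|$ is the operator norm. Inverses are taken on the support.

### 2.1 Fixing the prover

Given an interactive proof for $(\sigma,\mathcal X_R)$, run the honest prover on copies of $\sigma$, whatever state $\rho$ the verifier has. Let $p(\rho)$ be the probability that $V$ outputs "accept". Completeness gives $p(\sigma)\ge2/3$, and soundness gives $p(\rho)\le1/3$ on $\mathcal X_R$. Hence
$$p(\sigma)-p(\rho)\ge 1/3\qquad\text{for all }\rho\in\mathcal X_R.\tag{1}$$

The same applies to a proof for estimating $F$ to within $\varepsilon$. Let $p$ be the probability that $V$ outputs a value within $\varepsilon$ of $F(\sigma)$. Then (1) holds with
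$$\mathcal X_R=\{\rho\in\mathcal X:\operatorname{dist}(F(\rho),F(\sigma))>2\varepsilon\}.\tag{2}$$

Our lower bounds use no property of completeness or soundness other than (1).

### 2.2 The structure of a session

With the prover fixed, let $M_t$ consist of all registers of both parties just before request $t+1$, and let $M_m$ be the final registers. By adding idle sessions, we may assume that there are exactly $m$ requests. The protocol is then a fixed initial state on $M_0$ followed by channels $\Lambda_t:M_{t-1}\otimes\mathbb C^d\to M_t$.

**Lemma 1 (Low-rank factorization).** *The channel $\Lambda_t$ has Kraus operators $L_y(I\otimes K_y)$ with $K_y:\mathbb C^d\to(\mathbb C^{2})^{\otimes q(y)}$. Here $y$ is a classical record of this stage of the protocol, and $q(y)$ is the number of qubits exchanged in the session under that record.*

**Proof.** Refine all local operations so that each outcome has one Kraus operator, treating discarding as a measurement. Let $y$ list the initial classical memories and all outcomes.

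For fixed $y$, the session is a product of local operators and $q(y)$ qubit transmissions. Expand each transmission as $|0\rangle\langle0|+|1\rangle\langle1|$, where the bra acts on the sender's side and the ket on the receiver's. The verifier begins with only the copy and ends with no qubits, so its part of each term is a bra on $\mathbb C^d$. The Kraus operator is therefore
$$\sum_{b\in\{0,1\}^{q(y)}}L_{y,b}\otimes\langle k_{y,b}|,$$
where $L_{y,b}$ also absorbs the classical bookkeeping and all operations up to the next request. Take $K_y=\sum_b|b\rangle\langle k_{y,b}|$ and $L_y=\sum_bL_{y,b}\otimes\langle b|$. ∎

Composing these operators shows that the channel from the first $t$ copies to $M_t$ has the form
$$\mathcal N_t(X_1\otimes\cdots\otimes X_t)=\sum_y L_y\Big(\bigotimes_{s=1}^tK_{y,s}X_sK_{y,s}^\dagger\Big)L_y^\dagger.\tag{3}$$
Now $y$ lists all $t$ records and an eigenvector of the initial state. If session $s$ exchanges $q_s(y)$ qubits, then $\operatorname{rank}K_{y,s}\le\min\{2^{q_s(y)},d\}$.

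Let $T$ be the effect on $m$ copies that describes the event defining $p$, so that $p(\rho)=\operatorname{tr}[T\rho^{\otimes m}]$. Define an effect $G_t$ on copies $t,\dots,m$ by
$$\operatorname{tr}[G_tX]=\operatorname{tr}[T(\sigma^{\otimes(t-1)}\otimes X)].$$
When all earlier copies are known, session $t$ acts on its copy as a known instrument with a $D$-dimensional output.

**Lemma 2 (A session with a known past).** *At bandwidth $q$, there are operators $N_{t,z}:\mathbb C^d\to\mathbb C^D$ and effects $T_{t,z}$ such that*
$$\sum_zN_{t,z}^\dagger N_{t,z}=I,\qquad G_t=\sum_z(N_{t,z}^\dagger\otimes I)\,T_{t,z}\,(N_{t,z}\otimes I).$$

**Proof.** Diagonalize $\alpha=\mathcal N_{t-1}(\sigma^{\otimes(t-1)})=\sum_i\lambda_i|e_i\rangle\langle e_i|$. By Lemma 1, the channel $X\mapsto\Lambda_t(\alpha\otimes X)$ has Kraus operators $C_z=\sqrt{\lambda_i}\,L_y(|e_i\rangle\otimes K_y)$, where $z=(i,y)$. Each has rank at most $D$.

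Choose a partial isometry $J_z:\mathbb C^D\to M_t$ whose range is that of $C_z$, and put $N_{t,z}=J_z^\dagger C_z$. Then $C_z=J_zN_{t,z}$ and $N_{t,z}^\dagger N_{t,z}=C_z^\dagger C_z$. The remainder of the protocol defines an effect $H$ on $M_t$ and the later copies. Take $T_{t,z}=(J_z^\dagger\otimes I)H(J_z\otimes I)$. ∎

### 2.3 Standard tools

**Matrix Bernstein inequality [Tro12].** Let $X_1,\dots,X_N$ be independent, centered, Hermitian $r\times r$ matrices with $\|X_i\|\le L$ and $\mathbf E X_i^2\le vI$. Then
$$\Pr\Big[\Big\|\frac1N\sum_iX_i\Big\|\ge a\Big]\le2r\exp\Big(-\frac{Na^2}{2v+2La/3}\Big).\tag{4}$$

**A quadratic form.** For $B\ge0$ and Hermitian $A$ supported on the support of $B$, put $\chi(A,B)=\operatorname{tr}[AB^{-1}A]$. Taking a Schur complement gives
$$\chi(A,B)=\min\left\{\operatorname{tr}C:\begin{pmatrix}B&A\\A&C\end{pmatrix}\ge0\right\}.\tag{5}$$
In particular, $\chi$ is jointly convex. The relative entropy $S$ is at most the Petz–Rényi divergence of order two. So for states with $\operatorname{supp}X\subseteq\operatorname{supp}Y$,
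$$S(X\|Y)\le\ln\operatorname{tr}[X^2Y^{-1}]\le\chi(X-Y,Y).\tag{6}$$

## 3 Limitations of interactive proofs with quantum communication

### 3.1 Arbitrary many-vs-one tasks

Our tester never tries to reproduce the prover's memory. It runs one session at a time, with a past in which every copy was $\sigma$, and estimates the *operator* that the rest of the protocol would measure on future copies. This operator acts on a space of dimension $d^{m-1}$, but only the logarithm of that dimension enters the cost.

**Lemma 3 (Operator-valued shadows).** *Let $T$ be an effect on $\mathbb C^D\otimes R$. Put $\bar T=\operatorname{tr}_{\mathbb C^D}[T]/D$ and $B=T-I\otimes\bar T$. Measure a state $\varphi$ on $\mathbb C^D$ with the uniform POVM $\{D|u\rangle\langle u|\,du\}$, and set*
$$\widehat G=\bar T+(D+1)B_u,\qquad B_u=(\langle u|\otimes I)B(|u\rangle\otimes I).$$
*Then $\mathbf E\widehat G=\operatorname{tr}_{\mathbb C^D}[(\varphi\otimes I)T]$ and $\mathbf E\widehat G^2\le8D\cdot I$. Moreover, $\|\widehat G-H\|\le3D$ for every effect $H$ on $R$.*

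**Proof.** The operator $\bar T$ is an effect, so $\|B\|\le1$ and $\|\widehat G-H\|\le1+(D+1)\le3D$.

For the moments, linearity in $\varphi$ lets us assume $\varphi=|1\rangle\langle1|$. Write $B=\sum_{i,j}|i\rangle\langle j|\otimes B_{ij}$, and note that $\sum_iB_{ii}=0$. The outcome $u$ has density $D|u_1|^2$ with respect to the Haar measure. The $k$th Haar moment of $|u\rangle\langle u|$ is the sum of all permutation operators divided by $D(D+1)\cdots(D+k-1)$. Dropping the terms that contain $\sum_iB_{ii}$, we obtain
$$\mathbf E B_u=\frac{B_{11}}{D+1},\qquad
\mathbf E B_u^2=\frac{\sum_{i,j}B_{ij}B_{ji}+\sum_jB_{1j}B_{j1}+\sum_iB_{i1}B_{1i}}{(D+1)(D+2)}.$$
The first identity gives the mean of $\widehat G$.

In the second identity, the first sum is the partial trace of $B^2$ and is at most $D\cdot I$. The second is a diagonal block of $B^2$ and is at most $I$. The third has $D$ terms, each at most $I$. Hence
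$$\mathbf E\widehat G^2\le2\bar T^2+2(D+1)^2\,\mathbf E B_u^2\le(4D+4)I\le 8D\cdot I.\qquad∎$$

**Theorem 5 (Formal version of the bound in Theorem 1).** *Suppose that (1) holds for a verifier with bandwidth $q$ and $m$ copies. Then single-copy measurements distinguish $\sigma$ from $\mathcal X_R$, with error at most $\eta$, using*
$$N=\Big\lceil612\cdot2^qm^2\ln\frac{2\min\{d^{m-1},|\mathcal X_R|\}}{\eta}\Big\rceil$$
*copies.*

**Proof.** Append identity factors so that every $G_t$ and $T_{t,z}$ has the same second register $R=(\mathbb C^d)^{\otimes(m-1)}$. Define the effect
$$G(\rho)=\frac1m\sum_{t=1}^m\operatorname{tr}_{\mathbb C^d}[(\rho\otimes I)G_t]$$
on $R$. For $\rho\in\mathcal X_R$, a telescoping sum gives
$$\begin{aligned}
\operatorname{tr}\big[(G(\sigma)-G(\rho))\rho^{\otimes(m-1)}\big]
&=\frac1m\sum_{t=1}^m\operatorname{tr}\big[T\big(\sigma^{\otimes(t-1)}\otimes(\sigma-\rho)\otimes\rho^{\otimes(m-t)}\big)\big]\\
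&=\frac{p(\sigma)-p(\rho)}m\ \ge\ \frac1{3m}.
\end{aligned}\tag{7}$$
In particular, $\|G(\sigma)-G(\rho)\|\ge1/(3m)$.

The tester treats each of its $N$ copies independently as follows.

1. Choose $t\in\{1,\dots,m\}$ uniformly.
2. Apply the instrument $\{N_{t,z}\}_z$ of Lemma 2, obtaining an outcome $z$.
3. Measure the $D$-dimensional output with the uniform POVM.
4. Classically compute the matrix $\widehat G$ of Lemma 3 for the effect $T_{t,z}$.

It accepts if the average $\widetilde G$ of these matrices satisfies $\|\widetilde G-G(\sigma)\|<1/(6m)$.

By Lemmas 2 and 3, $\mathbf E\widehat G=G(\rho)$. Apply (4) with $v=8D$, $L=3D$ and $a=1/(6m)$. Since $2v+2La/3\le17D$,
$$\Pr\Big[\|\widetilde G-G(\rho)\|\ge\frac1{6m}\Big]\le2d^{m-1}\exp\Big(-\frac N{612Dm^2}\Big).$$
Outside this event, the answer is correct.

If $|\mathcal X_R|<d^{m-1}$, replace the operator norm by the seminorm $X\mapsto\max_{\rho'\in\mathcal X_R}|\operatorname{tr}[X\rho'^{\otimes(m-1)}]|$. Equation (7) gives the same separation. For every state $\xi$ we have $\operatorname{tr}[\widehat G\xi]^2\le\operatorname{tr}[\widehat G^2\xi]$, so the scalar case of (4) applies with the same $v$ and $L$. A union bound replaces $d^{m-1}$ by $|\mathcal X_R|$. ∎

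The optimality claim in Theorem 1 is proved in Section 4.2.

### 3.2 Implications for estimation and learning

**Proof of Corollary 1.** For each $\sigma\in\mathcal X$, apply Theorem 5 to the set (2) with $\eta=1/10$. This gives a tester $\mathcal T_\sigma$. All these testers can use the same number $N=O(2^qm^3n)$ of copies.

Fix a finite set $\mathcal Y\subseteq\mathcal X$ that is $1/(20N)$-dense in trace norm. The prover names some $\sigma\in\mathcal Y$. The verifier runs $\mathcal T_\sigma$, outputs $F(\sigma)$ if it accepts, and aborts otherwise.

**Completeness.** Using tomography on its own copies, the honest prover finds $\sigma\in\mathcal Y$ with $\|\sigma-\rho\|_1\le1/(5N)$, with probability at least $0.99$. The acceptance probabilities on $\rho^{\otimes N}$ and $\sigma^{\otimes N}$ then differ by at most $0.1$, so $\mathcal T_\sigma$ accepts with probability at least $0.8$. This also shows that $\rho$ lies outside the set (2), so the output is valid.

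**Soundness.** If $F(\sigma)$ is invalid, then $\rho$ lies in the set (2), and $\mathcal T_\sigma$ accepts with probability at most $0.1$. ∎

### 3.3 Implications for purity testing

Let $\tau_k=\mathbf E|\psi\rangle\langle\psi|^{\otimes k}$ for Haar-random $\psi$, and let $\Gamma$ denote transposition of the first register. Lemma 4 of [AB26] states that
$$\big\|(\tau_{k+1}-(I/d)\otimes\tau_k)^\Gamma\big\|_1\le\frac{2k}{d+k}.\tag{8}$$

**Proof of the lower bound in Theorem 3(1).** Take $\sigma=I/d$. By Lemma 2,
$$(G_t-I/2)^\Gamma=\sum_z(\bar N_{t,z}^\dagger\otimes I)(T_{t,z}-I/2)^\Gamma(\bar N_{t,z}\otimes I),$$
where the bar denotes complex conjugation. Transposing a $D$-dimensional factor increases the operator norm by at most a factor $D$. Since $\sum_z\bar N_{t,z}^\dagger\bar N_{t,z}=I$, the displayed operator has norm at most $D/2$.

Average (1) over pure states and telescope. Each difference below is traceless, so we may subtract $I/2$ from $G_t$, partially transpose both factors, and apply (8):
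$$\frac13\le\sum_{t=1}^m\operatorname{tr}\big[G_t\big((I/d)\otimes\tau_{m-t}-\tau_{m-t+1}\big)\big]\le\sum_{k=0}^{m-1}\frac{Dk}{d}\le\frac{Dm^2}{2d}.\qquad∎$$

### 3.4 Implications for certification and tomography

The proof has two steps. We first show that each session contributes Fisher information proportional to the rank of its Kraus operator. We then show that a fresh copy increases the divergence from the accept instance only in proportion to the Fisher information already collected.

Let $E_1,\dots,E_{d^2-1}$ be an orthonormal basis of the traceless Hermitian matrices. It satisfies
$$\sum_jE_jXE_j=\operatorname{tr}[X]\,I-X/d.\tag{9}$$
Write $\omega_t(\rho)=\mathcal N_t(\rho^{\otimes t})$, and let $\partial_j$ be the derivative with respect to $\rho$ in direction $E_j$. Let $W_t$ be the maximum of $\sum_{s\le t}\operatorname{rank}K_{y,s}$ over the records $y$ in (3) that can occur.

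**Lemma 4 (Fisher information of an interactive protocol).** *If $\rho\ge I/(2d)$, then*
$$\sum_j\chi\big(\partial_j\omega_t(\rho),\omega_t(\rho)\big)\le4d^2W_t.$$

**Proof.** Fix $y$ and suppress it from the notation. Put
$$B_s=K_s\rho K_s^\dagger,\qquad A_{s,j}=K_sE_jK_s^\dagger,\qquad C_{s,j}=A_{s,j}B_s^{-1}A_{s,j}.$$
Since $\rho$ is invertible, $A_{s,j}$ is supported on the support of $B_s$.

We have $K_s^\dagger B_s^{-1}K_s=\rho^{-1/2}\Pi_s\rho^{-1/2}$, where $\Pi_s$ projects onto the range of $\rho^{1/2}K_s^\dagger$. This operator has trace at most $2d\operatorname{rank}K_s$. By (9) and $I\le2d\rho$,
$$\sum_jC_{s,j}\le2d\,(\operatorname{rank}K_s)\,K_sK_s^\dagger\le4d^2(\operatorname{rank}K_s)\,B_s.\tag{10}$$

Let $B=\bigotimes_sB_s$ and $A_j=\partial_jB$. With every factor placed in its own register, the product rule gives
$$A_jB^{-1}A_j=\sum_sC_{s,j}\otimes\bigotimes_{r\ne s}B_r+\sum_{s\ne s'}A_{s,j}\otimes A_{s',j}\otimes\bigotimes_{r\ne s,s'}B_r.\tag{11}$$
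The block matrix with diagonal entries $B$ and $A_jB^{-1}A_j$ and off-diagonal entries $A_j$ is positive. Conjugate its entries by $L_y$ and sum over $y$. Equation (5) then yields
$$\chi(\partial_j\omega_t,\omega_t)\le\sum_y\operatorname{tr}\big[L_y\,A_jB^{-1}A_j\,L_y^\dagger\big].$$

Now insert (11). After summing over $y$, a term with $s\ne s'$ is the trace of $\mathcal N_t$ applied to a product with $E_j$ in positions $s,s'$ and $\rho$ elsewhere. It vanishes, because $\mathcal N_t$ preserves the trace. By (10), the remaining terms, summed over $j$, are at most
$$4d^2\sum_y\Big(\sum_s\operatorname{rank}K_{y,s}\Big)\operatorname{tr}[L_yBL_y^\dagger].$$
The traces in this sum are the probabilities of the records, which proves the lemma. ∎

For the rest of this section, let $\varepsilon\le1/2$ and
$$\rho=(I+\varepsilon UZU^\dagger)/d,$$
where $U$ is Haar-random and $Z$ has $d/2$ eigenvalues of each sign $\pm1$. Every such state satisfies $\|\rho-I/d\|_1=\varepsilon$ and $\rho\ge I/(2d)$. Write $x_k=\operatorname{tr}[E_k\rho]$.

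**Lemma 5 (Integration by parts).** *There is a real matrix $\kappa(\rho)$ with $\|\kappa(\rho)\|\le2\varepsilon^2/d^3$ such that, for every matrix-valued polynomial $f$ and every $k$,*
$$\mathbf E[x_kf(\rho)]=\mathbf E\sum_j\kappa_{kj}(\rho)\,\partial_jf(\rho).$$

**Proof.** Let $c_{jl}=\operatorname{tr}[E_j\,i[E_l,\rho]]$. The real matrix $c$ represents the map $X\mapsto i[X,\rho-I/d]$, so $\|c\|\le2\varepsilon/d$. Define
$$\mathcal D_lf(\rho)=\frac{\mathrm d}{\mathrm d\theta}f(e^{i\theta E_l}\rho e^{-i\theta E_l})\Big|_{\theta=0}=\sum_jc_{jl}\,\partial_jf(\rho).$$
Then $\mathcal D_lx_k=c_{kl}$. Equation (9) gives $\sum_l[E_l,[E_l,\rho]]=2d\rho-2I$, and hence $\sum_l\mathcal D_l^2x_k=-2d\,x_k$.

By Haar invariance, $\mathbf E\,\mathcal D_lg=0$ for every polynomial $g$. Therefore
$$0=\sum_l\mathbf E\,\mathcal D_l(f\,\mathcal D_lx_k)=\mathbf E\sum_j(cc^{\mathsf T})_{kj}\,\partial_jf-2d\,\mathbf E[x_kf].$$
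Take $\kappa=cc^{\mathsf T}/(2d)$. ∎

**Lemma 6 (Progress per copy).** *Let $\bar\omega_t=\mathbf E\,\omega_t(\rho)$ and $\alpha_t=\omega_t(I/d)$. Then*
$$S(\bar\omega_{t+1}\|\alpha_{t+1})\le S(\bar\omega_t\|\alpha_t)+\frac{16\varepsilon^4}{d^3}W_t.$$

**Proof.** All divergences here are finite, since $\rho^{\otimes t}\le d^t(I/d)^{\otimes t}$. The joint state of $M_t$ and the next copy is
$$X=\mathbf E[\omega_t(\rho)\otimes\rho]=\bar\omega_t\otimes I/d+\sum_k\Omega_k\otimes E_k,\qquad\Omega_k=\mathbf E[x_k\,\omega_t(\rho)].$$
Data processing under $\Lambda_{t+1}$ gives
$$S(\bar\omega_{t+1}\|\alpha_{t+1})\le S(X\|\alpha_t\otimes I/d)=S(\bar\omega_t\|\alpha_t)+S(X\|\bar\omega_t\otimes I/d).$$
The equality holds because $X$ has marginal $\bar\omega_t$ on $M_t$.

By (6) and orthonormality of the $E_k$, the last term is at most $d\sum_k\chi(\Omega_k,\bar\omega_t)$. Moreover,
$$\begin{aligned}
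\sum_k\chi(\Omega_k,\bar\omega_t)
&\le\mathbf E\sum_k\chi\Big(\sum_j\kappa_{kj}\partial_j\omega_t,\ \omega_t\Big)\\
&\le\mathbf E\Big[\|\kappa\|^2\sum_j\chi(\partial_j\omega_t,\omega_t)\Big]\ \le\ \frac{4\varepsilon^4}{d^6}\cdot4d^2W_t.
\end{aligned}$$
The first inequality uses Lemma 5 and joint convexity. The second holds because $\chi(\cdot,\omega_t)$ is a positive quadratic form. The third uses Lemmas 4 and 5. ∎

**Proof of Theorem 2 and of the lower bounds in Theorem 3(2).** An interactive proof for mixedness testing satisfies (1) on our ensemble, with $\sigma=I/d$. By (2), so does one for tomography to accuracy $\varepsilon/3$. Pinsker's inequality gives $S(\bar\omega_m\|\alpha_m)\ge2/9$. Since $\bar\omega_0=\alpha_0$, Lemma 6 implies
$$\sum_{t=0}^{m-1}W_t\ge\frac{d^3}{72\varepsilon^4}.\tag{12}$$

At bandwidth $q$, we have $W_t\le t\min\{2^q,d\}$. Thus
$$m\ge\frac{d^{3/2}}{6\varepsilon^2\sqrt{\min\{2^q,d\}}}.\tag{13}$$

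At volume $Q$, we use $\min\{2^a,d\}\le1+ad/n$ for $a\ge0$. This follows from convexity for $a\le n$ and is immediate for $a>n$. It gives $W_t\le m+Qd/n$, so (12) becomes
$$m^2+\frac{mQd}{n}\ge\frac{d^3}{72\varepsilon^4}.$$
One of the two summands is at least half the right-hand side, which proves Theorem 2. ∎

## 4 Power of interactive proofs with quantum communication

### 4.1 Using the prover as a memory

To match the lower bounds, we need soundness at only an additive cost in bandwidth. The Clifford authentication protocol of Aharonov, Ben-Or, Eban and Mahadev [ABEM17] provides this. We include the argument to keep track of that cost.

**Lemma 7 (Untrusted storage).** *Suppose that a tester with error at most $1/10$ works in three stages:*

1. *It applies to each of $r$ copies an instrument with a classical outcome and a $k$-qubit output. The instruments are chosen in advance, possibly at random.*
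2. *It measures these outputs jointly, in a way that may depend on its classical data.*
3. *It measures some further copies one at a time.*

*Then the task has an interactive proof with the same number of copies, bandwidth $k+4$ and volume $r(k+4)$. Its completeness error is at most $1/10$, and its soundness error is at most $1/10+1/16$.*

**Proof.** To *deposit* a register, $V$ appends four trap qubits in state $|0\rangle$, applies a fresh, secret, uniformly random Clifford unitary, and sends the result. To *retrieve* it, $V$ asks for it back, inverts the Clifford and measures the traps.

The verifier deposits each output of stage 1 during the corresponding session. Outside the sessions, it retrieves these blocks one by one and redeposits their qubits separately. It implements stage 2 with ancillas, two-qubit gates and single-qubit measurements, retrieving and redepositing the qubits for each gate. It performs stage 3 itself. At the end, it aborts if any trap was nonzero.

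**Completeness.** The honest prover returns each register unchanged and needs no copies of its own. The tester is then reproduced exactly.

**Soundness.** Condition on the instruments and classical outcomes of stage 1, which the prover cannot influence. This fixes the schedule of deposits and retrievals. Regard each deposit as a separate register, and purify the prover, so that it applies a sequence of unitaries to its workspace and the deposits it holds.

Expand these unitaries in Pauli operators on the deposits. A Pauli on a held deposit commutes with all operations on other registers. The execution is therefore a sum over tuples $\mathbf P=(P_j)_j$, in which $P_j$ acts between the encoding and decoding of deposit $j$ and an operator $R_{\mathbf P}$ acts on the workspace. Unitarity gives $\sum_{\mathbf P}R_{\mathbf P}^\dagger R_{\mathbf P}=I$.

For distinct Paulis $P,P'$ and a uniform Clifford $C$, we have $\mathbf E[C^\dagger PC\otimes C^\dagger P'C]=0$. Indeed, multiplying $C$ on the left by a Pauli that anticommutes with exactly one of them flips the sign. Averaging over the independent keys thus removes all cross terms and leaves a probabilistic mixture of tuples.

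The all-identity tuple gives the honest execution. If some $P_j\neq I$, then its conjugate by the key is, up to sign, a uniform non-identity Pauli. Such a Pauli leaves all four traps at zero with probability at most $1/16$. So the probability of an invalid output exceeds the tester's by at most $1/16$. Averaging over the conditioning completes the proof. ∎

Some testers below use continuous randomness or continuous POVMs. Their guarantees depend on finitely many moments, so Carathéodory's theorem lets us make them finite.

### 4.2 Interactive proofs with optimal bandwidth

**Proof of the optimality claim in Theorem 1.** Apply Lemma 7 with $k=n$ to the $O(n)$-copy tester for Pauli spike detection. This gives a proof with $q=n+4$ and $m=O(n)$. Without a prover, $\Omega(2^n)$ copies are needed, which rules out $2^{cq}\mathrm{poly}(m,n)$ for $c<1$. ∎

**Proof of the upper bounds in Theorem 3.** For the testing tasks with $q\le4$, the single-copy testers of Examples 1 and 3 suffice. Otherwise, put $k=q-4$.

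*Purity testing.* We use the collision idea of [AS24]. Take a batch of $O(2^{(n-k)/2})$ copies and measure the first $n-k$ qubits of each. If two outcomes coincide, apply a SWAP test to the remaining qubits of one such pair.

For a pure state the two residual states are identical and pure, so the antisymmetric outcome never occurs. For $I/d$, a large enough batch contains a coincidence with probability at least $1/2$. The antisymmetric outcome then has probability $(1-2^{-k})/2\ge1/4$. A constant number of batches therefore suffices, and Lemma 7 applies.

*Certification.* Theorem 1.3 of [CDSW26] gives the following for $d\ge6$, sufficiently small $\varepsilon$ and $1\le n_c+n_q\le n$. Any given state can be certified from $O(d^2/(2^{n_q}2^{n_c/2}\varepsilon^2))$ copies, by first mapping each copy to $n_c$ bits and $n_q$ qubits, using shared randomness, and then measuring the messages jointly.

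Take $n_q=k$ and $n_c=n-k$, reduce the error to $1/10$ by repetition, and apply Lemma 7. The verifier uses $N=O(d^{3/2}2^{-q/2}\varepsilon^{-2})$ copies.

*Tomography.* As in [CEH+24], the prover names a state $\sigma$, here from a sufficiently fine finite net, and the parties run the $N$-copy certification protocol. The verifier outputs $\sigma$ if the result is "accept" and aborts otherwise. Soundness is inherited from certification.

For completeness, the honest prover uses $\mathrm{poly}(d/\varepsilon)$ of its own copies to ensure $\|\sigma-\rho\|_1\le1/(5N)$ with probability at least $0.99$. Certification then accepts with probability at least $0.9-0.1$. ∎

### 4.3 Interactive proofs with optimal volume

The final protocol measures a few copies jointly to find a promising observable. The verifier then measures that observable on its own.

We use the debiased Keyl estimator [PSW25, Theorems 1.3 and 1.4]. From $r$ copies it produces a Hermitian $\hat\rho$ of trace one with $\mathbf E\hat\rho=\rho$. For every Hermitian $O$, it satisfies
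$$\operatorname{Var}\operatorname{tr}[O\hat\rho]\le\frac2r\operatorname{tr}[O^2\rho]+\frac d{r^2}\operatorname{tr}[O^2].\tag{14}$$

**Proof of Theorem 4.** The lower bound combines Theorem 2 with $m\ge d/(6\varepsilon^2)$, which (13) gives at every bandwidth.

For the upper bound, $O(d^{3/2}/\varepsilon^2)$ copies always suffice without a prover. Put
$$C=440,\qquad r=\min\big\{\lfloor Q/(n+4)\rfloor,\ \lceil Cd/\varepsilon^2\rceil\big\}.$$
If $r<C\sqrt d/\varepsilon^2$, then $Q=O(n\sqrt d/\varepsilon^2)$, and the unaided tester already meets the claimed bound. So assume $r\ge C\sqrt d/\varepsilon^2$. Since $\varepsilon\le d^{-3/4}$, this implies $r\ge d^2$. Put $s=\max\{r,\lceil Cd^2/(r\varepsilon^4)\rceil\}$.

The tester computes $\hat\rho$ from $r$ copies. It then measures $H=\hat\rho-I/d$ on each of $s$ fresh copies, and rejects if the average outcome $Y$ exceeds $x_0/2$, where $x_0=\varepsilon^2/d$.

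**Completeness and soundness.** By Lemma 7, it suffices to show that this tester has error at most $1/10$. Let $\Delta=\rho-I/d$ and $x=\operatorname{tr}[\Delta^2]$. The promise implies $x=0$ or $x\ge x_0$. We have $\mathbf E[Y\mid\hat\rho]=\operatorname{tr}[\hat\rho\Delta]$, so $\mathbf EY=x$.

Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_i$. Applying (14) to the real and imaginary parts of an entry gives
$$\mathbf E|\hat\rho_{ij}-\rho_{ij}|^2\le\frac{\lambda_i+\lambda_j}r+\frac d{r^2}.$$
Using $\operatorname{tr}[\rho^2]=1/d+x$ and $r\ge d^2$, we obtain
$$\mathbf E\operatorname{tr}[\rho H^2]=\operatorname{tr}[\rho\Delta^2]+\sum_{i,j}\lambda_i\,\mathbf E|\hat\rho_{ij}-\rho_{ij}|^2\le\operatorname{tr}[\rho\Delta^2]+\frac{3+dx}r.$$
Also $\operatorname{tr}[\rho\Delta^2]\le x\|\rho\|\le x(1/d+\sqrt x)$. The law of total variance, (14) and $s\ge r$ now give
$$\operatorname{Var}Y\le\operatorname{Var}\operatorname{tr}[\hat\rho\Delta]+\frac{\mathbf E\operatorname{tr}[\rho H^2]}s\le\frac{4x}{rd}+\frac{3x^{3/2}}r+\frac{3+dx}{rs}.$$
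With $x_*=\max\{x,x_0\}$, it follows that
$$\frac{\operatorname{Var}Y}{x_*^2}\le\frac4{r\varepsilon^2}+\frac{3\sqrt d}{r\varepsilon}+\frac{3d^2}{rs\varepsilon^4}+\frac{d^2}{rs\varepsilon^2}\le\frac{11}C.$$
By Chebyshev's inequality, $|Y-x|<x_*/2$ except with probability $44/C=1/10$. In that event the answer is correct.

**Complexity analysis.** Lemma 7 with $k=n$ gives volume $r(n+4)\le Q$. The verifier uses $r+s=O\big(d/\varepsilon^2+nd^2/(Q\varepsilon^4)\big)$ copies. ∎
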